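# The Price of Bandit Feedback in Safe Non-Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradu, Hallman and Hazan showed that a linear dynamical system can be controlled from bandit feedback with regret $\tilde O(T^{3/4})$. They asked whether the rate can be improved to $\sqrt T$, and whether safety constraints can be added. We show that under safety constraints no exponent below $1$ can be guaranteed, even on instances that are easy with full information. For every $\alpha\in[2/3,1)$ we construct a fixed known system and a fixed compact convex constraint for which safe control has regret $\tilde O(\sqrt T)$ with full information and $\tilde\Theta(T^\alpha)$ with bandit feedback. If a violation of $T^{-1/2}$ per round is tolerated, the optimal bandit exponent is exactly $3/4$. The main tool is an online convex optimization algorithm with $O(\sqrt T)$ regret whose iterates, viewed at any resolution $\varepsilon$, travel a distance of only $\tilde O(1/\varepsilon)$.

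## 1 Introduction

A controller that sees its cost function moves only in order to improve. A controller that sees just the cost it paid must also move in order to learn. In an unconstrained system this extra movement is affordable: the Bandit Perturbation Controller of Gradu, Hallman and Hazan [11] loses a factor of about $T^{1/4}$ against the full-information controller of [1].

The concluding section of [11] proposes adding safety constraints and improving the regret to $\sqrt T$. Some constraints prevent learning under any feedback. We therefore ask: *if safe control with $\sqrt T$ regret is possible with full information, what is possible with bandit feedback?*

There is a good reason to expect the answer $T^{3/4}$. In the worst case, regret $\sqrt T$ requires total movement $\Omega(\sqrt T)$ [20]. That much movement pays for $\sqrt T$ changes of policy, and a bandit algorithm run in $\sqrt T$ batches has regret $\tilde O(T^{3/4})$. We show that this answer is correct when small violations are tolerated, and false for hard constraints.

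### 1.1 Our Results

We consider a known system
$$X_{t+1}=AX_t+BU_t+W_t$$
with adversarial perturbations and convex costs. The pair $(X_t,U_t)$ should stay in a known convex set $\mathcal Z$. Regret is measured against the disturbance action controllers that always do so.

Gradient descent over these policies has regret $\tilde O(\sqrt T)$ with full information, and leaves $\mathcal Z$ by at most $\tilde O(T^{-1/2})$. At this tolerance, the exponent of [11] is optimal.

**Theorem 1.1 (Informal Statement).** *Suppose the controller must stay within distance $\varepsilon\in[T^{-1},T^{-1/3}]$ of $\mathcal Z$. Then bandit regret $\tilde O(\sqrt{T/\varepsilon})$ is attainable for every controllable system. This is optimal already for the scalar integrator with box constraints. For $\varepsilon=T^{-1/2}$ the rate is $\tilde\Theta(T^{3/4})$.*

Our main result concerns controllers that may never leave $\mathcal Z$.

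**Theorem 1.2 (Informal Statement).** *For every $\alpha\in[2/3,1)$ there are a system with $A=B=I$ and a compact convex set $\mathcal Z$, both independent of $T$, with the following property. For convex costs of the first state and control coordinates, the optimal regret of a safe controller is*
$$\tilde O(\sqrt T)\ \text{ with full information},\qquad \tilde\Theta(T^\alpha)\ \text{ with bandit feedback}.$$

The lower bounds use only linear costs and a constant perturbation.

**Techniques.** A full-information learner must move a lot, but we show that almost all of its movement can be microscopic. Our algorithm earns negative regret from every large swing of its iterates, and spends the earnings on lowering its step size. The resulting path is about as regular as Brownian motion at all scales, on every loss sequence. A bandit learner confined to such paths learns almost nothing, because multiscale noise hides its probes. We then encode enough of this regularity in one finite-dimensional convex set.

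**Paper outline.** Section 2 fixes notation. Section 3 gives the online optimization algorithm. Section 4 defines safe control and proves the information bound behind both lower bounds. Sections 5 and 6 prove Theorems 1.1 and 1.2.

### 1.2 Related Work

**Bandit control.** Concurrently with [11], Cassel and Koren [6] obtained $\tilde O(T^{2/3})$ regret for smooth costs. Under adversarial perturbations, regret $\tilde O(\sqrt T)$ is now known for strongly convex quadratic costs [16] and for strongly convex smooth costs [17]. The paper [16] also proves an $\tilde\Omega(T^{2/3})$ bound for bandit optimization with memory. These works impose no safety constraints.

**Constrained control.** With full information, Li, Das and Li [13] obtain $\tilde O(\sqrt T)$ regret given a strictly safe policy; see also [14, 4]. Saligrama [15] proves linear lower bounds when the active constraint is unknown. Our system and constraint are both known.

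**Limited movement.** The closest earlier separation that we know is for finitely many actions with a switching budget. There, $\sqrt T$ switches allow regret of about $\sqrt T$ with full information and $T^{3/4}$ with bandit feedback [9, 2]. Theorem 1.1 is a control counterpart of that separation, and Theorem 1.2 goes beyond it. Our noise process is the multiscale random walk of Dekel, Ding, Koren and Peres [9], and Lemma 4.1 adapts their argument. Movement budgets in online convex optimization are studied in [7, 20].

**Other borrowed ideas.** Game-theoretic probability shows that a trader can profit from any path whose variation is not Brownian [18, 19], and [12] shows how to profit from trends at little risk. These ideas motivate Algorithm 1, which also uses the projection reduction of [8]. Algorithm 2 combines batching [3], randomized schedules [10, 6], and the tracking of counterfactual trajectories [21].

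## 2 Preliminaries

Throughout, $T\ge2$ and $\ell=\lfloor\log_2T\rfloor+1$. Hidden constants may depend on the system and the constraint, but not on $T$. A tilde hides powers of $\log T$.

**Online and bandit convex optimization.** A player picks points of a convex set $\mathcal K$ and suffers convex losses. It observes either each loss function or only the value it incurred. We use one external result.

**Fact 2.1** ([5, Theorem 1]). *For convex losses from a $d$-dimensional convex body to $[0,1]$, there is a bandit algorithm whose regret over $N$ rounds is $O(d^{9.5}\sqrt N\log^{7.5}N)$ with probability at least $1-1/N$, and hence in expectation.*

**Variation of a path.** A *path* is a real sequence $s=(s_0,\dots,s_T)$ with $s_0=0$. Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Define
$$V(s)=\sum_{t=1}^T|s_t-s_{t-1}|,\qquad E_\beta(s)=\sum_{t=1}^T(|s_t|-\beta)_+^2,\qquad Q(s)=\sum_{t=1}^T(s_t-s_{\pi(t)})^2 .$$
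Note that $\sqrt Q$ satisfies the triangle inequality.

**Lemma 2.2.** *For every path $s$ and every $\beta\ge0$:*

1. $V(s)\le 2\sum_{t=2}^T(s_{t-1}-s_t)_++3\max_t|s_t|$.
2. $Q(s)\le4\ell\beta\,V(s)+8\ell\,E_\beta(s)$.

*Proof.* For the first claim, use $|d|=2(-d)_++d$ and telescope.

For the second, the intervals $(\pi(t),t]$ have at most $\ell$ different lengths, and those of equal length are disjoint. So each step lies in at most $\ell$ intervals, and each index equals $\pi(t)$ for at most $\ell$ values of $t$. Write $s=s'+s''$, where $s'$ is $s$ clipped to $[-\beta,\beta]$. Then $Q(s')\le2\beta\ell V(s)$ and $Q(s'')\le2(1+\ell)E_\beta(s)$. Finally, $Q(s)\le2Q(s')+2Q(s'')$. ∎

## 3 An Algorithm for OCO with Little Movement at Every Scale

Let $\mathcal K$ be a closed convex subset of the Euclidean unit ball, with $0\in\mathcal K$. Let the losses $f_t$ be convex with subgradients of norm at most $1$.

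The algorithm runs gradient descent on a family of nested balls, with a common step size that shrinks whenever a projection is active. Put $S=\ell+2$, and let $r_j=2^{1-j}$ for $0\le j\le S$. Let $\kappa_0=1$ and $\kappa_j=1/S$ for $j\ge1$, so that $\sum_j\kappa_j=2$. Write $\Pi_j$ for the projection onto the ball of radius $r_j$ about the origin.

> **Algorithm 1: Multiscale gradient descent**
>
> Set $\rho_1=\sqrt T$ and $v^j_1=0$ for all $j$. For $t=1,\dots,T$:
> 1. Let $\bar v_t=\sum_j\kappa_jv_t^j$ and play $\mu_t=\Pi_{\mathcal K}(\bar v_t)$.
> 2. Receive $g_t\in\partial f_t(\mu_t)$. Put $h_t=g_t+n_t$, where $n_t$ is the unit vector along $\bar v_t-\mu_t$, or zero if these points coincide.
> 3. Set $v^j_{t+1}=\Pi_j(v^j_t-h_t/\rho_t)$, and record the overshoot $o^j_t=v^j_t-h_t/\rho_t-v^j_{t+1}$.
> 4. Put $b_t=\sum_j\kappa_jr_j\|o^j_t\|$ and $\rho_{t+1}=\rho_t(1+b_t/10)$.

**Theorem 3.1.** *Algorithm 1 has regret at most $9\sqrt T$, and $\|\mu_{t+1}-\mu_t\|\le4/\sqrt T$. For every $\varepsilon\in(0,1]$ there is a sequence $\mu^\varepsilon_t$, with $\mu_1^\varepsilon=0$ and $\mu_t^\varepsilon$ known at the start of round $t$, such that*
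$$\|\mu_t-\mu^\varepsilon_t\|\le\varepsilon,\qquad\|\mu^\varepsilon_{t+1}-\mu^\varepsilon_t\|\le\frac8{\sqrt T},\qquad\sum_{t<T}\|\mu^\varepsilon_{t+1}-\mu^\varepsilon_t\|=O\Big(\frac{\log^2T}{\varepsilon}\Big).$$

We first show that the overshoots pay for the shrinking step size. We then bound their total, and use them to build $\mu^\varepsilon$.

### 3.1 The regret

**Lemma 3.2.** *For all $\mu\in\mathcal K$, we have $\sum_t(f_t(\mu_t)-f_t(\mu))\le9\sqrt T$.*

*Proof.* We have $n_t\cdot(\mu_t-\mu)\ge0$ by the projection property, and $h_t\cdot(\bar v_t-\mu_t)\ge0$ because $\|g_t\|\le1$. Hence
$$f_t(\mu_t)-f_t(\mu)\le g_t\cdot(\mu_t-\mu)\le h_t\cdot(\bar v_t-\mu).$$

Let $a_0=\mu$ and $a_j=0$ for $j\ge1$, so that $\|a_j\|\le r_j/2$. A nonzero overshoot $o_t^j$ is a positive multiple of $v^j_{t+1}$, which then has norm $r_j$. Therefore
$$\|v^j_t-h_t/\rho_t-a_j\|^2\ge\|v^j_{t+1}-a_j\|^2+2o^j_t\cdot(v^j_{t+1}-a_j)\ge\|v^j_{t+1}-a_j\|^2+r_j\|o^j_t\|.$$
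Let $\Psi_t=\sum_j\kappa_j\|v^j_t-a_j\|^2\in[0,10]$. Expand the left side, use $\|h_t\|\le2$, and sum with weights $\kappa_j$:
$$h_t\cdot(\bar v_t-\mu)\le\frac{\rho_t}2(\Psi_t-\Psi_{t+1})+\frac4{\rho_t}-\frac{\rho_tb_t}2 .$$
The sequence $\rho_t$ is nondecreasing, and $\rho_tb_t/2=5(\rho_{t+1}-\rho_t)$. So the sum over $t$ is at most
$$5\rho_{T}+4\sqrt T-5(\rho_{T+1}-\rho_1)\le9\sqrt T.\qquad∎$$

### 3.2 The overshoots

**Lemma 3.3.** *For each $j$, we have $\|o_t^j\|\le2/\sqrt T$ and $\sum_t\|o^j_t\|\le20S\log(1+\sqrt T)/r_j$.*

*Proof.* Since $v_t^j$ lies in its ball, $\|o^j_t\|\le2/\rho_t$. As $\sum_j\kappa_jr_j\le3$, this gives $b_t\le6/\rho_t$, and so $\rho_{T+1}\le\sqrt T+T$. Using $\log(1+x)\ge x/2$ on $[0,1]$,
$$\sum_tb_t\le20\log(\rho_{T+1}/\rho_1)\le20\log(1+\sqrt T).$$
The claim follows from $b_t\ge r_j\|o_t^j\|/S$. ∎

### 3.3 Proof of Theorem 3.1

The regret bound is Lemma 3.2. Each $v^j$ moves by at most $2/\sqrt T$ per round, so $\mu_t$ moves by at most $4/\sqrt T$. If $\varepsilon<1/T$, take $\mu^\varepsilon=\mu$.

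Otherwise, let $i\le S$ be the least index with $2r_i\le\varepsilon$, so that $r_i>\varepsilon/4$. Define
$$\tilde v_t=\sum_{j\le i}\kappa_j(v^j_t-v^i_t),\qquad\mu^\varepsilon_t=\Pi_{\mathcal K}(\tilde v_t).$$
The difference $\bar v_t-\tilde v_t=\sum_{j\le i}\kappa_jv^i_t+\sum_{j>i}\kappa_jv^j_t$ has norm at most $2r_i\le\varepsilon$. In the increments of $\tilde v$ the gradient steps cancel:
$$\tilde v_{t+1}-\tilde v_t=\sum_{j\le i}\kappa_j(o^i_t-o^j_t).$$
By Lemma 3.3, each increment has norm at most $8/\sqrt T$, and their norms sum to at most $80S\log(1+\sqrt T)/r_i$. Projection onto $\mathcal K$ does not increase distances, which completes the proof. ∎

**Remark 3.4.** The order $1/\varepsilon$ is optimal, by the adversary of [7, 20]. Take a deterministic algorithm on the unit disc with regret at most $\varepsilon T$. Start a phase by choosing a unit gradient that is orthogonal to the current iterate and has nonnegative inner product with the sum of past gradients. Repeat this gradient until the iterate is more than $3\varepsilon$ from its position at the start of the phase. With $N$ phases the regret is at least $T/\sqrt N-3\varepsilon T$, so $N\ge1/(16\varepsilon^2)$. Any sequence within $\varepsilon$ of the iterates therefore has length at least $1/(16\varepsilon)-\varepsilon$.

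## 4 Application to Safe Control of LDS

The system starts at $X_1=0$, and $W_t=0$ for $t\le0$. In round $t$ the controller sees $X_t$, chooses $U_t$, and pays $c_t(z_t)$, where $z_t=(X_t,U_t)$. It then observes the function $c_t$ (full information) or only the number $c_t(z_t)$ (bandit feedback).

**Assumptions.** The horizon and the pair $(A,B)$ are known, and $(A,B)$ is controllable. Perturbations lie in a known bounded set $\mathcal W$. Costs are convex and $1$-Lipschitz, with $|c_t(0)|\le1$. Costs and perturbations are fixed before play.

**Comparator class.** Fix a stabilizing $K$ and a memory length $1\le H=O(\log T)$. As in [11], a policy $M$ plays
$$U_t=-KX_t+\sum_{i=1}^HM^{[i]}W_{t-i},$$
and the class $\mathcal M$ is defined by geometrically decaying bounds on $\|M^{[i]}\|$. The trajectory $z_t^M$ is affine in $M$ and uniformly bounded.

Given a closed convex set $\mathcal Z$, a policy is *safe* if $z^M_t\in\mathcal Z$ for all $t\ge1$ and all perturbation sequences in $\mathcal W$. The safe policies form a compact convex set $\mathcal M_{\mathcal Z}$, which we assume is nonempty. A controller is *safe* if, on every admissible sequence of costs and perturbations, almost surely $z_t\in\mathcal Z$ for all $t\le T$. Controllers need not play policies from $\mathcal M$.

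**Performance metric.** The regret of a controller is the supremum, over admissible sequences, of
$$\mathbb E\sum_{t=1}^Tc_t(z_t)-\min_{M\in\mathcal M_{\mathcal Z}}\sum_{t=1}^Tc_t(z^M_t).$$

**The integrator.** All our examples have $A=B=K=I_n$ and $\|M^{[i]}\|\le2^{-i}$. The perturbation is $W_t=w_te_1$ with $|w_t|\le1$. Costs depend only on the first coordinates $x_t,u_t$ of $X_t,U_t$. Put $y_t=x_t+u_t$ and $y_0=0$, so that
$$x_t=y_{t-1}+w_{t-1},\qquad u_t=y_t-y_{t-1}-w_{t-1}.\tag{4.1}$$
For $\mu\in\mathbb R^H$, the *policy $\mu$* is $M^{[i]}=\mu^{[i]}e_1e_1^\top$. With the conventions $\mu^{[0]}=1$ and $\mu^{[H+1]}=0$, it has
$$y^\mu_t=\sum_{i=1}^H\mu^{[i]}w_{t-i},\qquad u^\mu_t=-\sum_{i=1}^{H+1}(\mu^{[i-1]}-\mu^{[i]})\,w_{t-i}.\tag{4.2}$$

The next lemma shows that $Q(y)$ limits what a bandit controller can learn.

**Lemma 4.1.** *Let $D,I\ge1$ and $T\ge36D$. Let $w_t=1$ for all $t\ge1$. Suppose a bandit controller satisfies $\max_t|y_t|\le D$ and $Q(y)\le I$ almost surely on every admissible cost sequence. Then on some sequence of affine costs, its regret against one of the policies $0$ and $(\frac12,0,\dots,0)$ is at least*
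$$\frac{T}{512\,D\,\ell\sqrt I}.$$

*Proof.* Put $\sigma=1/(4\ell)$ and $\eta=\sigma/(16D\sqrt I)$. Let $G_0=0$ and $G_t=G_{\pi(t)}+\xi_t$, where the $\xi_t\sim N(0,\sigma^2)$ are independent. For $\theta\in\{\pm1\}$, consider the admissible costs
$$c_t(x,u)=\mathrm{clip}_{[-1,1]}(G_t)+\theta\eta\,(x+u).$$
Each $G_t$ is a sum of at most $\ell$ of the $\xi_s$. So clipping occurs with probability at most $2Te^{-8\ell}\le1/T$.

Consider also the game without clipping. In that game, modify the controller as follows: once it is about to violate $|y_t|\le D$ or $Q(y)\le I$, it plays $y_t=y_{\pi(t)}$ for the rest of the game. Both bounds then always hold. The two games agree almost surely when no clipping occurs.

The states reveal nothing about $\theta$. In the unclipped game, observation $t$ minus observation $\pi(t)$ equals $\xi_t+\theta\eta(y_t-y_{\pi(t)})$, where observation $0$ is zero. By the chain rule, the KL divergence between the two signs is at most $2\eta^2I/\sigma^2$. By Pinsker's inequality, the two laws of $y$ in the original game are at total variation distance at most
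$$\frac{\eta\sqrt I}{\sigma}+\frac2T=\frac1{16D}+\frac2T .$$

Let $Y=\sum_ty_t\in[-DT,DT]$. Compare with the policy $0$ when $\theta=1$, and with $(\frac12,0,\dots,0)$ when $\theta=-1$. The two expected regrets sum to
$$\eta\Big(\frac{T-1}2+\mathbb E_+Y-\mathbb E_-Y\Big)\ge\eta\Big(\frac{T-1}2-\frac T8-4D\Big)\ge\frac{\eta T}4 .$$
So some sign and some realization of $G$ give regret at least $\eta T/8$. ∎

## 5 Bandit control with tolerated violations

### 5.1 The algorithm and regret guarantee

The controller passes slowly from one policy to the next. During a transition it observes the cost of neither policy. It compensates by randomizing the transition times and reweighting what it does observe.

Let $L\ge2n$ be even, where $n$ is the state dimension. *Block* $k\ge0$ consists of rounds $kL+1,\dots,(k+1)L$. Set $\tau_0=-1$, and draw independently
$$\tau_i=(i-1)(\ell+1)+\mathrm{Binomial}(\ell,\tfrac12),\qquad i\ge1 .$$
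Index $i$ *owns* the rounds of the blocks $\tau_{i-1}<k<\tau_i$, and has weight $\chi_i(t)=1$ there. In the $r$-th round of block $\tau_i$, set $\chi_{i+1}(t)=\min(1,2r/L)$ and $\chi_i(t)=1-\chi_{i+1}(t)$. All other weights are zero.

Let $p_i(t)$ be the probability that $i$ owns $t$. Put $\omega_i(t)=\mathbb E\chi_i(t)/p_i(t)$, with $\omega_i(t)=0$ if $p_i(t)=0$. By controllability, we may fix $K_0$ with $(A-BK_0)^n=0$.

> **Algorithm 2: Slow bandit controller on a policy set $\mathcal K$**
>
> Run two independent copies of the algorithm of Fact 2.1 on $\mathcal K$, one for odd $i$ and one for even $i$.
> 1. When index $i$ is first needed, obtain $M^{(i)}$ from its copy.
> 2. In round $t$, let $M_t=\sum_i\chi_i(t)M^{(i)}$ and play $U_t=U^{M_t}_t-K_0(X_t-X^{M_t}_t)$.
> 3. At the start of block $\tau_i$, report $\sum_{t\text{ owned by }i}\omega_i(t)c_t(z_t)$ to the copy of $i$, after a fixed affine rescaling to $[0,1]$.

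**Theorem 5.1.** *Let $\mathcal K\subseteq\mathcal M$ be nonempty, compact and convex, and let $\varepsilon\in[1/T,1]$. For a suitable $L=\Theta(1/\varepsilon)$, Algorithm 2 always satisfies $\|z_t-z_t^{M_t}\|\le\varepsilon$. Its regret against $\mathcal K$ is*
$$\tilde O\big(\sqrt{T/\varepsilon}+\varepsilon T\big).$$
*In particular, for $\mathcal K=\mathcal M_{\mathcal Z}$ it stays within $\varepsilon$ of $\mathcal Z$.*

*Proof.* The error $\Delta_t=X_t-X^{M_t}_t$ satisfies $\Delta_1=0$ and
$$\Delta_{t+1}=(A-BK_0)\Delta_t+X_{t+1}^{M_t}-X_{t+1}^{M_{t+1}}.$$
The last difference is $O(1/L)$. So $\|z_t-z^{M_t}_t\|=O(1/L)\le\varepsilon$ for a suitable $L$. The error vanishes once $M_t$ has been unchanged for $n$ steps, so $z_t=z^{M^{(i)}}_t$ on every round owned by $i$.

Let $f_t(M)=c_t(z^M_t)$, with $f_t=0$ for $t>T$. The value reported for index $i$ is then $F_i(M^{(i)})$, where
$$F_i=\sum_{t\text{ owned by }i}\omega_i(t)f_t$$
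is convex.

Each block $k$ lies in the range of exactly one $\tau_i$, and only the indices $i$ and $i+1$ can have weight there. For $t$ in that block, $p_i(t)=\Pr(\tau_i>k)$ and $\mathbb E\chi_i(t)\le\Pr(\tau_i\ge k)$. Adjacent binomial probabilities differ by a factor of at most $\ell$, so $\omega_i(t)\le\ell+1$. If $p_i(t)=0$, then $\mathbb E\chi_i(t)\le2^{-\ell}\le1/T$. By symmetry the same bounds hold for $i+1$. In particular, $|F_i|=O(\ell^2L)$.

The policy $M^{(i)}$ depends only on the randomness of its copy and on $\tau_1,\dots,\tau_{i-2}$. It is therefore independent of $(\tau_{i-1},\tau_i)$, which determine $\chi_i$ and the rounds that $i$ owns. By convexity and this independence, for every fixed $M\in\mathcal K$,
$$\mathbb E\sum_t\big(f_t(M_t)-f_t(M)\big)\le\sum_{i,t}\mathbb E\chi_i(t)\;\mathbb E\big[f_t(M^{(i)})-f_t(M)\big]\le\mathbb E\sum_i\big(F_i(M^{(i)})-F_i(M)\big)+O(1).$$

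Given all the $\tau_i$, each copy faces a fixed sequence of at most $T/L+2$ losses, in dimension $O(\log T)$. Apply Fact 2.1 in the affine hull of $\mathcal K$. It bounds the right side by $\tilde O(\sqrt{TL})$. The tracking error adds at most $\varepsilon T$. ∎

**Remark 5.2.** Suppose there is a *safety margin*: some policy $M^\circ$ always keeps a ball of fixed radius $\varrho\in(0,1]$ around $z_t^{M^\circ}$ inside $\mathcal Z$. Take $\mathcal K=(1-\lambda)\mathcal M_{\mathcal Z}+\lambda M^\circ$ and $\varepsilon=\lambda\varrho$, with $\lambda=T^{-1/3}$. Algorithm 2 is then safe and has regret $\tilde O(T^{2/3})$. So any instance with a larger exponent must lack a margin.

### 5.2 The lower bound

**Theorem 5.3.** *Consider the scalar integrator with $\mathcal Z=\{|x|\le2,\ |u|\le1\}$.*

1. *For $\varepsilon\in[1/T,1]$, a bandit controller that always stays within $\varepsilon$ of $\mathcal Z$ has regret $\Omega(\sqrt{T/\varepsilon}/\log^{3/2}T)$.*
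2. *A bandit controller that always keeps $x_t,u_t=O(1)$ and $\sum_{t\le T}u_t^2\le\sum_{t\le T}w_t^2+O(1)$ has regret $\Omega(T^{3/4}/\log^{3/2}T)$.*

*Proof.* By (4.2), the two policies of Lemma 4.1 play $u_t=-w_{t-1}$ and $u_t=-(w_{t-1}+w_{t-2})/2$. Both are safe, and both satisfy $\sum u_t^2\le\sum w_t^2$.

Take $w_t=1$, so that $y_t-y_{t-1}=u_t+1$ for $t\ge2$. In both cases $y$ is bounded, so Lemma 2.2 gives $Q(y)=O(\ell\,V(y))$. In the first case, $y$ decreases by at most $\varepsilon$ in each round $t\ge2$, so $V(y)=O(\varepsilon T)$. In the second case,
$$\sum_{t\ge2}(y_t-y_{t-1})^2=\sum_{t\ge2}u_t^2-(T-1)+2(y_T-y_1)=O(1),$$
so $V(y)=O(\sqrt T)$ by Cauchy–Schwarz. Lemma 4.1 gives both claims. ∎

Theorem 5.1 and the first part prove Theorem 1.1. The condition in the second part is that the $H_\infty$ gain from $w$ to $u$ equals $1$, the least gain compatible with a bounded state. So a bandit controller that retains the optimal $H_\infty$ guarantee cannot beat the exponent $3/4$ either. We do not claim a matching upper bound under that condition.

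## 6 Bandit control with hard constraints

**Theorem 6.1.** *Let $\alpha\in[2/3,1)$. There are a dimension $n=O\big(\frac1{1-\alpha}\log\frac1{1-\alpha}\big)$ and a compact convex set $\mathcal Z\subset\mathbb R^{2n}$ such that, for the $n$-dimensional integrator and all sufficiently large $T$:*

1. *Some safe full-information controller has regret $O(H^2\sqrt T)$.*
2. *Every safe bandit controller has regret $\Omega(T^\alpha/\log^{3/2}T)$.*
3. *Some safe bandit controller has regret $\tilde O(T^\alpha)$.*

### 6.1 The constraint

Set
$$a=2(1-\alpha),\qquad q=\frac1{1-a},\qquad p=\frac4a,\qquad b=\frac{1-a}a=\frac1{q-1},\qquad\delta=\frac a{12}.$$
Let $\varepsilon_k=2^{-(1+\delta)^k}$ for $k\ge1$. Let $J$ be the least integer with $\Lambda:=(1+\delta)^J\ge6/(a\delta)$. Thus $\varepsilon_{k+1}=\varepsilon_k^{1+\delta}$ and $\varepsilon_{k+J}=\varepsilon_k^\Lambda$.

Define $\phi_0(s)=|s|^p$ and $\psi_0(v)=v_+^q$. For $1\le j\le J$, define
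$$\phi_j(s)=\sum_{k\equiv j\ (\mathrm{mod}\ J)}\varepsilon_k^\delta\,(|s|-\varepsilon_k)_+,\qquad\psi_j(v)=\sum_{k\equiv j\ (\mathrm{mod}\ J)}\varepsilon_k^{1+\delta}\,(v-\varepsilon_k^b)_+ .$$
These functions are finite, nonnegative and convex. Each $\phi_j$ vanishes only at $0$, and each $\psi_j$ is nondecreasing. Since $v>\varepsilon_k^b$ implies $\varepsilon_k<v^{q-1}$, we also have
$$\psi_j(v)=O(v_+^q).\tag{6.1}$$

Take $n=J+3$. Write the state as $X=(x,x^{(0)},\dots,x^{(J)},x^*)$, and name the coordinates of $U$ in the same way. The set $\mathcal Z$ is given by the bounds
$$|x|\le2,\quad|x+u|\le1,\quad|x^{(j)}|\le1,\quad|x^{(j)}+u^{(j)}|\le1,\quad x^*\ge0,\quad x^*+u^*\le1$$
and the convex inequality
$$u^*\ge\sum_{j=0}^J\Big[\phi_j\big(x^{(j)}+u^{(j)}\big)+\psi_j\big(-1-u-u^{(j)}\big)\Big].\tag{6.2}$$
It is compact and convex, and it does not depend on $T$.

The coordinate $x^*$ counts accumulated *wear*. Put $s^j_t=x^{(j)}_t+u^{(j)}_t$ and $s_0^j=0$. A safe trajectory satisfies $|y_t|\le1$, $|s^j_t|\le1$ and
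$$\sum_{t=1}^T\sum_{j=0}^J\Big[\phi_j(s^j_t)+\psi_j\big(-1-u_t-s^j_t+s^j_{t-1}\big)\Big]\le1.\tag{6.3}$$
Conversely, a controller that meets these conditions is safe if it chooses $u^*_t$ with equality in (6.2).

Roughly, the terms with index $k$ force $y$ to stay within $\varepsilon_k$ of a path of variation about $1/\varepsilon_k$. Only boundedly many indices matter at any one horizon, so distant indices can share a coordinate.

**Lemma 6.2.** *The trajectories of safe policies are exactly those of the policies in*
$$\mathcal K=\{\mu\in\mathbb R^H:\ \mu^{[1]}\ge\dots\ge\mu^{[H]}\ge0,\ \ \mu^{[i]}\le2^{-i}\}.$$

*Proof.* Under a safe policy, $u^*_t$ is linear in $w$ and is nonnegative for both $w$ and $-w$. So $u_t^*=0$. Then (6.2) forces $s^j_t=0$ and $u_t\ge-1$. The trajectory is thus that of a policy $\mu$.

The coefficients $\mu^{[i-1]}-\mu^{[i]}$ in (4.2) sum to $1$. Hence $u_t^\mu\ge-1$ holds for all $t$ and $w$ exactly when they are all nonnegative. Conversely, every $\mu\in\mathcal K$ has $|y^\mu_t|\le1$ and incurs no wear. ∎

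### 6.2 Full information: proof of part 1

Run Algorithm 1 on $\mathcal K$ with the losses $\mu\mapsto c_t(z^\mu_t)/(3\sqrt H)$. These are $1$-Lipschitz by (4.1) and (4.2). With $\mu_t=0$ for $t\le0$, choose $u_t$ so that
$$y_t=\sum_{i=1}^H\mu^{[i]}_{t-i+1}\,w_{t-i}\in[-1,1].$$
The iterates move by at most $4/\sqrt T$ per round. So $(x_t,u_t)$ is within $O(H^2/\sqrt T)$ of $(x_t^{\mu_t},u_t^{\mu_t})$, and the regret is $O(H^2\sqrt T)$. It remains to choose the $s^j_t$ so that (6.3) holds.

Let $m_t=\sum_{i=1}^H\mu^{[i]}_{t-i+1}$. By (4.1),
$$u_t=-\sum_{i=1}^{H+1}\big(\mu^{[i-1]}_{t-i+1}-\mu^{[i]}_{t-i+1}\big)w_{t-i}\ge-1+m_t-m_{t-1},\tag{6.4}$$
because the coefficients are nonnegative and $w_{t-i}\le1$.

Define $m^\varepsilon_t$ in the same way as $m_t$, using the sequence $\mu^{\varepsilon/H}$ of Theorem 3.1. Then
$$|m^\varepsilon_t-m_t|\le\varepsilon,\qquad|m^\varepsilon_t-m^\varepsilon_{t-1}|\le8H/\sqrt T,\qquad V(m^\varepsilon)=\tilde O(1/\varepsilon).$$
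For each $j$ we pick a resolution $\varepsilon\le1$ and play $s^j_t=m^\varepsilon_t-m_t$. Then $|s_t^j|\le\varepsilon$. By (6.4), the argument of $\psi_j$ in (6.3) is at most $|m^\varepsilon_t-m^\varepsilon_{t-1}|$.

*The coordinate $j=0$.* Take $\varepsilon=T^{-a/3}$. The $\phi_0$ terms sum to at most $T\varepsilon^p=T^{-1/3}$. Since $q-1\ge a$, the $\psi_0$ terms sum to at most
$$(8H/\sqrt T)^{q-1}\,V(m^\varepsilon)=\tilde O(T^{-a/6}).$$

*The coordinates $j\ge1$.* Let $k$ be the largest index congruent to $j$ with $\varepsilon_k^\delta>T^{-2}$, and take $\varepsilon=\varepsilon_k$. Below, $k'$ ranges over the same residue class. By maximality $\varepsilon_{k+J}^\delta\le T^{-2}$, which gives
$$\sum_{k'>k}\varepsilon_{k'}^\delta\le2T^{-2},\qquad\varepsilon_k^\delta\le T^{-2/\Lambda}.$$
In $\phi_j$, the terms with $k'\le k$ vanish. The others contribute at most $2/T$ over all rounds.

In $\psi_j$, the terms with $k'<k$ vanish for large $T$, because
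$$\varepsilon_{k'}^b\ge\varepsilon_k^{b/\Lambda}>T^{-2b/(\delta\Lambda)}\ge T^{-1/3}>8H/\sqrt T.$$
The others contribute at most
$$\varepsilon_kV(m^{\varepsilon_k})\sum_{k'\ge k}\varepsilon_{k'}^\delta=\tilde O(T^{-2/\Lambda}).$$

The total wear therefore tends to zero, uniformly over costs and perturbations. So (6.3) holds for large $T$. ∎

### 6.3 Bandit feedback: proof of parts 2 and 3

**Lemma 6.3.** *Let $w_t=1$ for all $t\ge1$. Every safe trajectory satisfies $Q(y)=O(\ell\,T^a)$.*

*Proof.* Call a pair $(P,\beta)$ an *approximation* if $P$ is a path with $E_\beta(y-P)\le T^a$. Let $(P,\beta)$ and $(P',\beta')$ be approximations with $\beta'\le\beta$. Then
$$(|P'_t-P_t|-2\beta)_+\le(|y_t-P_t|-\beta)_++(|y_t-P'_t|-\beta')_+ ,$$
so Lemma 2.2 gives
$$Q(P'-P)=O\Big(\ell\,\big[\beta\,(V(P)+V(P'))+T^a\big]\Big).\tag{6.5}$$
We join $0$ to $y$ by a bounded number of approximations, and apply (6.5) to each link.

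Let $P^j=y+s^j$, so that $|P_t^j|\le2$. By (4.1), for $t\ge2$ the argument of $\psi_j$ in (6.3) equals $P^j_{t-1}-P^j_t$.

*The coordinate $j=0$.* By (6.3) and Hölder's inequality, $\sum_{t\ge2}(P^0_{t-1}-P^0_t)_+\le T^{1-1/q}=T^a$. Hence $V(P^0)=O(T^a)$ by Lemma 2.2. Let $\beta_0=T^{-a^2/4}$. By (6.3), at most $\beta_0^{-p}=T^a$ rounds have $|s^0_t|>\beta_0$. So $(P^0,\beta_0)$ is an approximation.

*The coordinates $j\ge1$.* Let $k_1$ and $k_2$ be the least indices with $\varepsilon_{k_1}\le T^{-a}$ and $\varepsilon_{k_2}\le1/T$. For large $T$, minimality gives $\varepsilon_{k_1}\ge T^{-a(1+\delta)}$ and $\varepsilon_{k_2}\ge T^{-2}$. In particular $(1+\delta)^{k_2-k_1}\le2/a$, so $k_2-k_1=O(1)$.

For $k_1\le k\le k_2$, write $P^{(k)}=P^j$, where $j\in\{1,\dots,J\}$ is congruent to $k$. The terms of (6.3) with index $k$ give
$$E_{\varepsilon_k}(s^j)\le\varepsilon_k^{-\delta}\le T^{2\delta}\le T^a,\qquad\sum_{t\ge2}(P^j_{t-1}-P^j_t)_+\le\varepsilon_k^{-1-\delta}+T\varepsilon_k^b .$$
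Moreover $T\varepsilon_k^b\le T^a\le1/\varepsilon_k$. So $(P^{(k)},\varepsilon_k)$ is an approximation, with $V(P^{(k)})=O(\varepsilon_k^{-1-\delta})$.

*The chain.* Consider the approximations
$$(0,1),\quad(P^0,\beta_0),\quad(P^{(k_1)},\varepsilon_{k_1}),\ \dots,\ (P^{(k_2)},\varepsilon_{k_2}),\quad(y,0),$$
whose second entries decrease. Using $(1+\delta)^2\le1+3\delta$ and $V(y)\le2T$, we bound each link as follows.

| Link | Bound on $\beta\,(V(P)+V(P'))$, up to a constant |
|---|---|
| $0$ to $P^0$ | $T^a$ |
| $P^0$ to $P^{(k_1)}$ | $T^{-a^2/4}\,T^{a(1+3\delta)}=T^a$ |
| $P^{(k)}$ to $P^{(k+1)}$, for $k<k_2$ | $\varepsilon_k^{-3\delta}\le T^{3\delta}$ |
| $P^{(k_2)}$ to $y$ | $T^{2\delta}+1$ |

Every entry is $O(T^a)$. The lemma follows from (6.5) and the triangle inequality for $\sqrt Q$. ∎

*Proof of part 2.* Both policies of Lemma 4.1 lie in $\mathcal K$. Apply that lemma with $D=1$ and $I=O(\ell T^a)$. The regret is $\Omega(T^{1-a/2}/\ell^{3/2})$, and $1-a/2=\alpha$. ∎

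*Proof of part 3.* Run Algorithm 2 on the first coordinate, with the policy set $\mathcal K$, $K_0=1$ and $\varepsilon=cT^{a-1}$. Keep all $s^j_t=0$. Then $y_t=y_t^{M_t}\in[-1,1]$ and $u_t\ge-1-\varepsilon$. By (6.1), the total wear is $O(T\varepsilon^q)=O(c^q)$, which is at most $1$ for a small constant $c$. Theorem 5.1 bounds the regret by $\tilde O(T^{1-a/2}+T^a)$. This is $\tilde O(T^\alpha)$ because $a\le2/3$. ∎

**Remark 6.4.** In Theorem 6.1 the costs ignore the auxiliary coordinates. If $\mathcal Z$ may depend on $T$, parts 1 and 2 hold for arbitrary admissible costs of the whole pair $(X,U)$. To see this, shrink all auxiliary coordinates of $\mathcal Z$ by a factor of $T$. The dynamics and the safe policies are unchanged, and setting these coordinates to zero alters each cost by only $O(1/T)$.

## 7 Conclusions and Open Questions

The $T^{3/4}$ rate of [11] extends to every convex safety constraint if violations of size $T^{-1/2}$ are tolerated, and it is then optimal. For hard constraints no bound $T^{1-c}$ with a universal $c>0$ is possible. This holds even if the constants may depend arbitrarily on the instance, and even if full information allows $\tilde O(\sqrt T)$ regret.

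Our examples need dimension about $1/(1-\alpha)$. We do not know whether the exponent can approach $1$ in a fixed dimension, or for a fixed constraint with costs on all coordinates. It also remains open whether $T^{3/4}$ is attainable, under arbitrary perturbations, by a controller that retains the optimal $H_\infty$ gain.

## References

1. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
2. J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
3. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
4. K. Asgari, M. J. Neely. Online constrained control of storage systems via simplex disturbance-action policies. arXiv:2609.07690, 2026.
5. S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. J. ACM, 2021. arXiv:1607.03084.
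6. A. Cassel, T. Koren. Bandit linear control. NeurIPS, 2020.
7. L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS, 2020.
8. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
9. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
10. O. Dekel, E. Hazan, T. Koren. The blinded bandit: learning with adaptive feedback. NeurIPS, 2014.
11. P. Gradu, J. Hallman, E. Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020. arXiv:2008.05523.
12. M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.
13. Y. Li, S. Das, N. Li. Online optimal control with affine constraints. AAAI, 2021.
14. X. Liu, Z. Yang, L. Ying. Online nonstochastic control with adversarial and static constraints. ICML, 2023.
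15. V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
16. A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT, 2024.
17. Y. J. Sun, Z. Lu. Tight rates for bandit control beyond quadratics. NeurIPS, 2024.
18. K. Takeuchi, M. Kumon, A. Takemura. A new formulation of asset trading games in continuous time with essential forcing of variation exponent. Bernoulli, 2009.
19. V. Vovk. Continuous-time trading and the emergence of volatility. Electron. Commun. Probab., 2008.
20. G. Wang, Y. Wan, T. Yang, L. Zhang. Online convex optimization with continuous switching constraint. NeurIPS, 2021.
21. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
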